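# Regressions by Leaps-and-Bounds in Subexponential Expected Time, for Noisy Responses and Well-Conditioned, Nearly Factorable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exact subset selection among $m$ covariates. The response has Gaussian noise and an arbitrary mean, and the smallest eigenvalue of the correlation matrix is bounded away from zero. The task is to find the best subset of every size at which the residual sum of squares exceeds that of the full model by $O(m)$ noise variances. This includes minimizing AIC, and it includes all sizes when the signal energy is of the same order.

We prove that nearly optimal subsets are rare for every such design. It follows that the original leaps-and-bounds test minimizes AIC with exponentially fewer than $2^m$ fits on average. We then derive a new optimality test. With it, the search takes subexponential expected time whenever the correlation matrix is close to a known short product of block matrices. This covers all designs whose correlations satisfy $\sum_{i,j}|G_{ij}|^\alpha=O(m)$ for some $\alpha<2$, as well as certain factor models and incomplete factorial experiments. The test uses a recent algorithm for constraint satisfaction over rings. Under the randomized Satisfiability Hypothesis, the exponent cannot in general be lowered to $m^{1-\xi}$ for any $\xi>0$.

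**AMS Subject Classification.** Primary 62J05, secondary 68Q25, 90C57.

**Key Words and Phrases.** subset selection, leaps and bounds, optimality tests, smoothed analysis, subexponential time.

## 1 Introduction

Consider a regression with response $y\in\mathbb R^n$ and model matrix $\Phi\in\mathbb R^{n\times m}$, whose columns have unit length. An intercept, if present, is removed by centering. For $\Omega\subset\{1,\dots,m\}$, let $\mathrm{RSS}(\Omega)$ be the residual sum of squares of the least squares fit on $\Omega$. Furnival and Wilson (1974) solve the following problem for all $k$:

$$\text{(FW)}\qquad \mathrm{RSS}_k=\min_{|\Omega|=k}\mathrm{RSS}(\Omega).$$

Its solutions also solve

$$\min_\Omega\ \mathrm{RSS}(\Omega)+\lambda_0|\Omega|,\tag{1.1}$$

which covers AIC, $C_p$ and BIC. Both problems are NP-hard (Natarajan, 1995; Huo and Ni, 2007).

The leaps-and-bounds (LB) algorithm of Furnival and Wilson discards subsets by one test: deleting covariates cannot lower the residual sum of squares. Ni and Huo (2006) add a test that uses coefficients, residuals and correlations. In their random experiments, the fraction of subsets examined falls as $m$ grows. The gain from the added test falls too, from about 12% at $m=10$ to about 1% at $m=20$.

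Two questions follow. Does leaping provably save an exponential factor on noisy data? Can a stronger test remove the exponential growth? We answer both under the following assumptions, in which $G=\Phi^T\Phi$ is the correlation matrix and $b=\Phi^Ty$.

- **(A1)** The smallest eigenvalue of $G$ is at least $\gamma>0$.
- **(A2)** The vector $b$ is Gaussian, with any mean and with covariance at least $\gamma\sigma^2I$.
- **(A3)** A level $\Delta>0$ is given. It may depend on $y$, and $P(\Delta>A\sigma^2)\le2^{-m}$ for some $A\ge1$.

Given (A1), assumption (A2) holds whenever $y\sim N(\mu,\sigma^2I)$. No sparsity or minimum coefficient size is assumed. Our target is the following problem.

> **(FW$_\Delta$)** Identify the sizes $k$ with $\mathrm{RSS}_k\le\mathrm{RSS}_m+\Delta m$, and find a best subset of each such size.

With $\Delta=\lambda_0$, this solves (1.1). With $\Delta=(\mathrm{RSS}_0-\mathrm{RSS}_m)/m$, it is the whole of (FW). For fixed $\gamma$ and $A$, our results are as follows.

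1. For every design, the expected number of subsets within $o(\sigma^2m)$ of the best subset of their size is $2^{o(m)}$ (Theorem 3.1).
2. For every design and either of the two choices of $\Delta$ above, the original test suffices to solve (1.1) or (FW), respectively, with $O(c^m)$ fits on average, where $c<2$ (Theorem 3.2).
3. If $G$ is *nearly factorable* and its factors are available, a new test solves (FW$_\Delta$) in expected time $O(2^{\xi m})$ for every $\xi>0$ (Theorem 5.1 and Corollary 5.2).

The answers are exact for every $y$. The noise is used only to bound the running time.

The third result is the main one. It allows strong correlations of both signs, arranged on an arbitrary graph, as long as a vanishing share of the squared correlations lies in vanishingly small entries. It also allows some dense designs in which all correlations are small. To our knowledge, no subexponential exact algorithm was known for these classes.

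The idea is that a test need not be sharp. An error that is a small multiple of $m$ leaves few subsets to examine, and such an error permits rounding each coefficient to a bounded number of bits. The rounded problem can be brought within reach of the algorithms that recently refuted the Exponential Time Hypothesis, which we use in the form given by Gaspers (2026).

Section 2 collects the tools. Section 3 counts nearly optimal subsets and analyzes the original test. Section 4 derives the new test, and Section 5 inserts it in the search. Section 6 gives classes of designs. Section 7 discusses limits and earlier work, and Section 8 concludes.

## 2 Review of Basics

We count operations on real numbers, allowing rounding, exponentials, logarithms and symmetric eigendecompositions. The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.1 Submodels and Levels

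Let $G_\Omega$ and $b_\Omega$ be the restrictions of $G$ and $b$ to $\Omega$, and let $\hat\beta=G^{-1}b$. Then

$$\mathrm{RSS}(\Omega)=\|y\|^2-b_\Omega^TG_\Omega^{-1}b_\Omega,\tag{2.1}$$

$$f(\Omega):=\mathrm{RSS}(\Omega)-\mathrm{RSS}_m=\min\{e^TGe:\ e_j=-\hat\beta_j\text{ for }j\notin\Omega\}.\tag{2.2}$$

Since $G$ has unit diagonal, the diagonal entries of $G_\Omega^{-1}$ are at least 1. For the same reason, replacing a fitted coefficient $x_i$ by zero raises the sum of squares by $x_i^2$.

The bound $P(\chi^2_r>5r)\le2^{-r}$ gives (A3) in the usual situations.

- For AIC, take $\Delta=\lambda_0$. Then $A=2$ if the variance is known, and $A=10$ if it is estimated from the full model with at least $m$ residual degrees of freedom. For BIC, $A=O(\log n)$ in the same cases.
- For the whole of (FW), take $\Delta=b^TG^{-1}b/m$. If $y\sim N(\mu,\sigma^2I)$ and $\|\mu\|^2\le M\sigma^2m$, then $A=2M+10$.
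- In the experiments of Ni and Huo, the coefficients are independent $N(0,s^2)$ variables. With error variance $\sigma_0^2$, the covariance of $b$ is $s^2G^2+\sigma_0^2G$, so (A2) holds with $\sigma^2=\gamma s^2+\sigma_0^2$. If also $\|G\|\le1/\gamma$, the whole of (FW) is covered with $A=5/\gamma^2$, whatever the value of $s$.

### 2.2 Two Counting Results

A family of subsets *shatters* $I$ if every subset of $I$ has the form $\Omega\cap I$ with $\Omega$ in the family.

**Lemma 2.1** (Pajor, 1985) *A family of $N$ subsets of a finite set shatters at least $N$ sets.*

The next lemma is a known extension of Sauer's lemma; see Haussler and Long (1995) and Daniely et al. (2015). We include the short proof.

**Lemma 2.2** *Let $Z$ be a subset of a product of $j$ sets, each of size $q$. Suppose that no projection of $Z$ onto more than $d$ coordinates contains a product of three-element sets. Then $|Z|\le3^jq^{3d}$.*

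**Proof.** We use induction on $j$, the case $j=0$ being clear. Let $Z'$ be the projection onto the first $j-1$ coordinates. For a triple $U$ of values of the last coordinate, let $Z_U$ consist of the points of $Z'$ that extend to $Z$ by all three values. Since $t\le2+\binom t3$ for all $t\ge0$, we have $|Z|\le2|Z'|+\sum_U|Z_U|$. Each $Z_U$ satisfies the hypothesis with $d-1$, and is empty if $d=0$. There are at most $q^3$ triples, and the bound follows. $\square$

We also use the standard volume bound

$$\#\{v\in h\mathbb Z^j:\|v\|\le\varrho\}\le\big(C_0(1+\varrho/(h\sqrt j))\big)^j.\tag{2.3}$$

Here and below, $C_0$ denotes an absolute constant.

### 2.3 Sums of Products over a Ring

A *ring constraint satisfaction problem* (ring CSP) consists of variables with finite domains, together with constraints. A constraint is a function of some of the variables, with values in a commutative ring. Its *width* is the binary logarithm of the product of the domain sizes of those variables. The *partition function* is the sum, over all assignments, of the product of the constraints.

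**Theorem 2.3** (Gaspers, 2026, Theorem 27) *If the widths are at most $W$ and their sum is at most $L$, then the partition function can be computed with $2^{O(L/\sqrt{\log(2+L/W)})}$ operations, beyond reading the instance. A ring operation or an evaluation of a constraint counts as one operation. The implied constant does not depend on the ring.*

Gaspers builds on satisfiability algorithms announced by OpenAI and by Anthropic in October 2026.

## 3 Nearly Optimal Subsets and the Leaps-and-Bounds Algorithm

### 3.1 The Number of Nearly Optimal Subsets

Fix any nonempty family $\mathcal F$ of subsets and any nonrandom penalty $\pi:\mathcal F\to\mathbb R$. Let $N(\tau)$ be the number of $\Omega\in\mathcal F$ for which $\mathrm{RSS}(\Omega)+\pi(\Omega)$ is within $\tau$ of its minimum over $\mathcal F$.

**Theorem 3.1** *Under (A1) and (A2), for every $\theta>0$,*

$$E\,N(\theta\gamma\sigma^2m)\le\exp\{C_0\,\theta^{1/3}\log(2+1/\theta)\,m\}.$$

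The power $1/3$ is best possible. Take $G=I$, zero mean, no penalty and all subsets. For small fixed $\theta$, the number of covariates with $|b_i|\le\theta^{1/3}\sigma$ is typically about $0.8\,\theta^{1/3}m$. Any collection of them can be deleted from the full model at a cost of at most $\theta\sigma^2m$.

### 3.2 Proof of Theorem 3.1

A large family of nearly optimal subsets shatters many sets. We show that shattering a given set is unlikely.

Put $\nu^2=\gamma\sigma^2$. By (A2), $b$ is the sum of an $N(0,\nu^2I)$ vector and an independent vector. Conditioning on the latter, we may assume that the $b_i$ are independent with variance $\nu^2$. By (2.1), the problem is to maximize

$$V(\Omega)=b_\Omega^TG_\Omega^{-1}b_\Omega-\pi(\Omega).$$

Fix a set $I$ of size $j$ that $\mathcal F$ shatters, and condition on the coordinates of $b$ outside $I$. For $J\subset I$ and $z=b_I$, define

$$V_J(z)=\max\{V(\Omega):\Omega\in\mathcal F,\ \Omega\cap I=J\}.$$

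These functions have two properties.

- $V_J$ depends only on $z_J$. In particular, $V_\emptyset$ is a constant.
- $V_J(z)-\|z_J\|^2$ is convex in each coordinate separately, because the diagonal entries of each $G_\Omega^{-1}$ are at least 1.

If the nearly optimal subsets shatter $I$, then every $V_J$ is within $\tau$ of the maximum. Hence $b_I$ lies in the closed set

$$Z=\{z:\ |V_J(z)-V_\emptyset|\le\tau\text{ for all }J\subset I\}.$$

Let $q\ge1$ be an integer. Suppose that the projection of $Z$ onto $J$ contains a product of triples $a_i^-<a_i<a_i^+$ whose gaps are at least $\nu/q$. Let $\zeta_i\in\{a_i^-,a_i^+\}$ be independent random variables with means $a_i$. Their variances are at least $(\nu/q)^2$. Jensen's inequality, applied to one coordinate at a time, gives

$$E\,V_J(\zeta)-V_J(a)\ge|J|(\nu/q)^2.$$

The left side is at most $2\tau$. Therefore $|J|\le d:=\lfloor2\tau q^2/\nu^2\rfloor$.

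By Lemma 2.2, any cubic grid of $q^j$ points with spacing $\nu/q$ contains at most $3^jq^{3d}$ points of $Z$. Averaging over shifts of the grid shows that $Z$ occupies at most a fraction $(3/q)^jq^{3d}$ of any axis-parallel cube of side $\nu$.

Tile $\mathbb R^I$ by such cubes, with a vertex at the mean of $b_I$. The maxima of the standard normal density on the intervals $[i,i+1]$, $i\in\mathbb Z$, sum to less than 2. Thus

$$P(b_I\in Z)\le(6/q)^jq^{3d}.$$

Summing over $I$ and using Lemma 2.1, we obtain

$$E\,N(\tau)\le(1+6/q)^mq^{3d}\le\exp\{6m/q+6\tau q^2\nu^{-2}\log q\}.$$

For $\theta\le1$, take $\tau=\theta\nu^2m$ and $q=\lceil\theta^{-1/3}\rceil$. For $\theta>1$, use $N(\tau)\le2^m$. $\square$

### 3.3 The Original Test

**Theorem 3.2** *Assume (A1)–(A3), and consider either (1.1) with $\Delta=\lambda_0$, or (FW) with $\Delta=b^TG^{-1}b/m$. There is a search that uses only the Furnival–Wilson test, solves the problem exactly, and fits at most $C_0\,2^{(1-c\gamma^2/A)m}$ subsets on average. Here $c>0$ is an absolute constant.*

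**Proof.** Fix a set $T_0$ of $w=\lfloor c\gamma^2m/A\rfloor$ covariates, where $c\le1/8$. Fit the $2^{m-w}$ sets $T\supset T_0$. Let $R_j$ be the least $\mathrm{RSS}(T)$ among those of size $j$; it is nonincreasing in $j$. To *expand* $T$ means to fit the $2^w$ sets $\Omega$ with $\Omega\cup T_0=T$. All of them have $\mathrm{RSS}(\Omega)\ge\mathrm{RSS}(T)$ and $|\Omega|\ge|T|-w$.

For (1.1), it therefore suffices to expand the sets with

$$\mathrm{RSS}(T)+\lambda_0(|T|-w)\le\min_j(R_j+\lambda_0j).$$

They satisfy $\mathrm{RSS}(T)\le R_{|T|}+\Delta w$.

For (FW), handle the sizes below $k_0=\lceil m/4\rceil$ by enumeration, which takes at most $2^{0.82m}$ fits. A best subset of size $k\ge k_0$ has residual sum of squares at most $R_k$. So it suffices to expand the sets with

$$|T|\ge k_0\quad\text{and}\quad\mathrm{RSS}(T)\le R_{\max(|T|-w,\,k_0)}.$$

Every fitted coefficient vector satisfies $\gamma\|x\|^2\le x^TGx\le\Delta m$. Deleting the smallest coefficient outside $T_0$ gives

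$$R_{j-1}-R_j\le\frac{\Delta m}{\gamma(j-w)}\le\frac{8\Delta}\gamma\qquad(j>k_0).$$

In both problems, then, an expanded set is within $8\Delta w/\gamma$ of the best superset of $T_0$ of its own size. When $\Delta\le A\sigma^2$, this distance is at most $8c\gamma\sigma^2m$. For small $c$, Theorem 3.1 bounds the expected number of such sets by $(m+1)2^{m/2}$. The event $\Delta>A\sigma^2$ adds at most one fit in expectation. The expected total is at most

$$2^{m-w}+2^{0.82m}+(m+1)2^{m/2+w}+1=O(2^{m-w}).\qquad\square$$

The original test cannot give a subexponential bound. Take $G=I$, zero mean and $k=m/2$. Every $k$-subset must lie in a fitted set $T$ with $\mathrm{RSS}(T)\ge\mathrm{RSS}_k$. Thus $\sum_{i\notin T}b_i^2$ is at least the sum of the smaller half of the $b_i^2$. With probability tending to one, this forces $|T|\le(1-c')m$ for a constant $c'>0$. Such a set contains at most a fraction $2^{-c'm}$ of the $k$-subsets, so $2^{c'm}$ fits are needed.

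## 4 An Additional Optimality Test

### 4.1 New Test

Call a matrix *$B$-blocked* if permuting its rows, and separately its columns, makes it block diagonal with blocks of at most $B$ rows and $B$ columns. Blocks may be rectangular, and zero rows and columns are allowed.

For $1\le B\le m$, call an $m\times m$ matrix $S$ *$(D,B)$-factorable* if

$$S=S_D\cdots S_1,$$

where each factor is $B$-blocked, has at most $Dm$ rows and at most $Dm$ columns, and has spectral norm at most $D$.

We measure a symmetric remainder $R$ by

$$\psi(R)=\log\det(I+R^2).$$

This quantity is small relative to $m$ when most eigenvalues of $R$ are small, even if a few are large. Our structural assumption is the following.

- **(A4)** $G=S+R$, where $S$ is symmetric and $(D,B)$-factorable with given factors, and $\psi(R)\le\delta m$ for some $0<\delta\le1/2$.

We use the binary tree in which a node of depth $j$ fixes the membership of the first $j$ covariates. For a node and a size $k$, let $f^*$ be the least $f(\Omega)$ over the $k$-subsets below the node, with $f^*=\infty$ if there are none. Call $g\in\mathbb R\cup\{\infty\}$ a *$\tau$-bound* if

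$$f^*\le g+\tau,\qquad\text{and}\qquad g\le f^*\ \text{ whenever } f^*\le\Delta m.\tag{4.1}$$

From now on, $C$ denotes constants depending only on $\gamma$, and $C_D$ constants depending only on $\gamma$ and $D$.

**Theorem 4.1 (Optimality Test)** *Assume (A1) and (A4), and put $\varepsilon=\delta^{1/3}$. For every response, level, node and size, a $\tau$-bound with $\tau=C\varepsilon\Delta m$ can be computed with at most*

$$\exp\Big\{C\varepsilon\log(2/\varepsilon)\,m+C_D\frac{m\log(2/\varepsilon)}{\sqrt{\log(2m/B)}}\Big\}$$

*operations.*

### 4.2 Proof of Theorem 4.1

We replace the minimum $f^*$ by a sum over rounded coefficient vectors. The factors of $S$ will supply the constraints of a ring CSP. The remainder $R$, which may be dense, will be placed in the ring.

Rescale $y$ so that $\Delta=1$. Put

$$\rho=\gamma^{-1/2}+1,\qquad h=\frac{\varepsilon}{(D+1)D^{D+1}}.$$

Let $[v]$ denote the coordinatewise rounding of $v$ toward zero to a multiple of $h$. A *configuration* is a pair $(\Omega,e)$ such that $\Omega$ lies below the node and

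$$e_i\in\varepsilon\mathbb Z\ \ (i\in\Omega),\qquad e_j=-\hat\beta_j\ \ (j\notin\Omega),\qquad\|[e]\|\le\rho\sqrt m.$$

Every configuration has $\|e\|\le2\rho\sqrt m$. By (2.3), there are at most $\exp\{Cm\log(2/\varepsilon)\}$ configurations. Let $\tilde f$ be the least $e^TGe$ over those with $|\Omega|=k$, or $\infty$ if there are none.

**Lemma 4.2** *We have $\tilde f\ge f^*$. If $f^*\le m$, then $\tilde f\le f^*+\varepsilon m$.*

**Proof.** The first claim follows from (2.2). For the second, take $\Omega$ and $e$ attaining $f^*$, so that $\|e\|\le\sqrt{m/\gamma}$. Round the coordinates in $\Omega$ to adjacent multiples of $\varepsilon$, independently and without bias. Every outcome is a configuration. Since $G$ has unit diagonal, the expected increase of $e^TGe$ is at most $\varepsilon^2m$. $\square$

To approximate $Se$, define

$$v_0=[e],\qquad v_l=[S_lv_{l-1}]\quad(1\le l\le D).$$

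Each rounding has error at most $h\sqrt{Dm}$ and does not increase the norm. Hence

$$\|v_l\|\le D^l\rho\sqrt m,\qquad\|v_D-Se\|\le\varepsilon\sqrt m.\tag{4.2}$$

Next, let $\lambda_i$ and $u_i$, $1\le i\le m$, be the eigenvalues and orthonormal eigenvectors of $R$. For $j\ge1$, put

$$I_j=\{i:2^{j-1}\varepsilon<|\lambda_i|\le2^j\varepsilon\},\qquad r_j=|I_j|.$$

Below, $j$ runs over the nonempty groups, of which there are at most $m$. For $i\in I_j$,

$$j\log2\le\log(1+\lambda_i^2/\varepsilon^2)\le\varepsilon^{-2}\log(1+\lambda_i^2).$$

Since $\psi(R)\le\varepsilon^3m$, it follows that

$$\sum_jj\,r_j\le2\varepsilon m.\tag{4.3}$$

Define

$$X_j(e)=\varepsilon^{-2}\sum_{i\in I_j}\lambda_i(u_i^Te)^2.$$

On configurations, $|X_j|\le M_j:=4\rho^22^jm/\varepsilon$. Let $P_j$ be the Taylor polynomial of $\exp(-x)$ at zero, of degree $p_j=\lceil8M_j\rceil$. Set

$$Y=\sum_{(\Omega,e):\,|\Omega|=k}\exp(-\varepsilon^{-2}e^Tv_D)\prod_jP_j(X_j(e)).$$

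**Lemma 4.3** *If $\tilde f=\infty$, then $Y=0$. Otherwise $Y>0$ and $|\tilde f+\varepsilon^2\log Y|\le C_1\varepsilon m$, where $C_1$ depends only on $\gamma$.*

**Proof.** For $|x|\le M_j$, Taylor's theorem gives

$$|P_j(x)-\exp(-x)|\le\exp(M_j)\frac{M_j^{p_j+1}}{(p_j+1)!}\le\exp(-7M_j)\le\tfrac12\exp(-x).$$

So each term of $Y$ is within a factor $2^m$ of $\exp(-\varepsilon^{-2}Q(e))$, where

$$Q(e)=e^Tv_D+\varepsilon^2\sum_jX_j(e).$$

The eigenvalues omitted from $Q$ have absolute value at most $\varepsilon$. Together with (4.2), this gives

$$|Q(e)-e^TGe|\le\varepsilon\sqrt m\,\|e\|+\varepsilon\|e\|^2\le6\rho^2\varepsilon m.$$

A positive sum lies between its largest term and that term times the number of terms. Therefore

$$|\tilde f+\varepsilon^2\log Y|\le6\rho^2\varepsilon m+C\varepsilon^2m\log(2/\varepsilon)\le C_1\varepsilon m.\qquad\square$$

By the two lemmas,

$$g=-\varepsilon^2\log Y-(C_1+1)\varepsilon m$$

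is a $\tau$-bound with $\tau=(2C_1+1)\varepsilon m$. It remains to compute $Y$.

**The ring.** Take an indeterminate $t_0$, and an indeterminate $t_i$ for each $i\in\bigcup_jI_j$. Let $\mathcal R$ be the real polynomial ring in these indeterminates, truncated above degree $m$ in $t_0$ and above total degree $2p_j$ in each group $I_j$. Its dimension is $(m+1)\prod_j\binom{r_j+2p_j}{r_j}$.

Using $r\log(a/r)\le a$ with $a=\varepsilon m2^{-j}$, we get

$$\log\binom{r_j+2p_j}{r_j}\le r_j\log\frac{C2^jm}{\varepsilon r_j}\le r_j\log\frac{C4^j}{\varepsilon^2}+\varepsilon m2^{-j}.$$

Thus (4.3) yields

$$\dim\mathcal R\le(m+1)\exp\{C\varepsilon\log(2/\varepsilon)\,m\}.\tag{4.4}$$

An operation in $\mathcal R$ costs a polynomial in this dimension.

Consider the following element of $\mathcal R$, in which the sum is over configurations of all sizes:

$$H=\sum_{(\Omega,e)}\exp(-\varepsilon^{-2}e^Tv_D)\;t_0^{|\Omega|}\exp\Big(\sum_it_i\,u_i^Te\Big).$$

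The last exponential is a finite sum in $\mathcal R$. The coefficient of $t_0^k\prod_it_i^{a_i}$ in $H$, multiplied by $\prod_ia_i!$, equals

$$\sum_{(\Omega,e):\,|\Omega|=k}\exp(-\varepsilon^{-2}e^Tv_D)\prod_i(u_i^Te)^{a_i}.$$

Now $\prod_jP_j(X_j)$ is a polynomial in the numbers $u_i^Te$, of degree at most $2p_j$ in group $j$. So $Y$ is a linear combination of the coefficients of $H$, and it can be formed in time polynomial in $\dim\mathcal R$.

Each term of $H$ is the product, over the covariates $s$, of

$$\exp\big(-\varepsilon^{-2}e_s(v_D)_s\big)\;t_0^{\mathbf 1\{s\in\Omega\}}\exp\Big(e_s\sum_it_i(u_i)_s\Big).\tag{4.5}$$

Thus $R$ no longer couples different covariates.

**The constraints.** Let $K=\lfloor\min(m/B,m^{1/3})\rfloor$. Distribute the blocks of each $S_l$ among $K$ *units*, always adding a block to the unit with the fewest rows and columns. A unit then has at most $2Dm/K+2B\le4Dm/K$ rows and columns together. Also divide the covariates into $K$ units of size at most $2m/K$.

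Each coordinate of $v_l$ has a producer and a consumer. Its producer is the unit of $S_l$ containing its row, or its covariate unit if $l=0$. Its consumer is the unit of $S_{l+1}$ containing its column, or its covariate unit if $l=D$. A *bundle* consists of the coordinates of one $v_l$ that share a producer and a consumer. There are at most $(D+1)K^2$ bundles.

A *profile* prescribes a squared norm in $h^2\mathbb Z_{\ge0}$ for each bundle, with total at most $D^{2l}\rho^2m$ over the bundles of $v_l$. For each profile we form a ring CSP as follows.

- Each bundle is a variable. Its domain consists of the vectors with entries in $h\mathbb Z$ and the prescribed norm. A profile with an empty domain is skipped.
- Each covariate unit has a variable recording its intersection with $\Omega$.
- Each unit of $S_l$ has a constraint: the indicator that $v_l=[S_lv_{l-1}]$ holds on its rows.
- Each covariate unit has a constraint. It is zero unless, on that unit, $\Omega$ agrees with the node, $(v_0)_s\in\varepsilon\mathbb Z$ for $s\in\Omega$, and $(v_0)_s=[-\hat\beta_s]$ for $s\notin\Omega$. Otherwise it is the product of (4.5) over the unit, with $e_s=(v_0)_s$ on $\Omega$ and $e_s=-\hat\beta_s$ off $\Omega$.

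Recall (4.2), and note that $\varepsilon\mathbb Z\subset h\mathbb Z$. The configurations correspond bijectively to the pairs made of a profile and an assignment that passes all these checks. So $H$ is the sum of the partition functions over all profiles.

**The cost.** The bundles of $v_l$ together form a vector with at most $Dm$ coordinates and norm at most $D^D\rho\sqrt m$. Each bundle occurs in two constraints. A single constraint reads two vectors that obey the same norm bound and have at most $4Dm/K$ coordinates, and it reads at most $2m/K$ further bits. By (2.3), Theorem 2.3 applies with

$$L=C_Dm\log(2/\varepsilon),\qquad W=C_D(m/K)\log(2K/\varepsilon),$$

where we take the same constant in both.

We have $L/W\ge K/(1+\log_2K)$ and $K\ge\frac12(m/B)^{1/3}$. Hence $\log(2+L/W)$ is at least a constant multiple of $\log(2m/B)$. One partition function therefore costs

$$\exp\big\{C_Dm\log(2/\varepsilon)/\sqrt{\log(2m/B)}\big\}$$

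operations. A bound of the same form covers listing the domains. It also covers the number of profiles, which is at most $(C_Dm/\varepsilon^2)^{(D+1)K^2}$ with $K^2\le m^{2/3}$. Multiplying by a polynomial in (4.4) completes the proof. $\square$

## 5 Algorithm

### 5.1 The Scan

For each $k$, perform the following steps, with $\tau$ as in Theorem 4.1.

1. Compute a $\tau$-bound $g_0$ at the root. If $g_0>\Delta m$, report that $k$ is out of range.
2. Otherwise descend the tree. Leap over every node whose $\tau$-bound exceeds $g_0+\tau$, together with its descendants.
3. Fit the subsets at the remaining leaves. Return the best one if it has $f(\Omega)\le\Delta m$. If there is no such subset, report that $k$ is out of range.

### 5.2 Correctness and Running Time

**Theorem 5.1** *Under (A1) and (A4), the scan solves (FW$_\Delta$) for every response. If (A2) and (A3) also hold, its expected number of operations is at most*

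$$\exp\Big\{CA^{1/3}\delta^{1/10}m+C_D\frac{m\log(1/\delta)}{\sqrt{\log(2m/B)}}\Big\}.\tag{5.1}$$

**Proof.** Write $f_k=\mathrm{RSS}_k-\mathrm{RSS}_m$. Suppose that $f_k\le\Delta m$. By (4.1), the scan passes step 1, and every node on the path to a best subset has $g\le f_k\le g_0+\tau$. That subset is therefore fitted. If $f_k>\Delta m$, then step 1 or step 3 says so.

Whenever step 2 is reached, $g_0\le f_k$. This follows from (4.1) if $f_k\le\Delta m$, and from $g_0\le\Delta m$ otherwise. Hence each retained node lies above a $k$-subset with

$$f(\Omega)\le g_0+2\tau\le f_k+2\tau.$$

At most $(2m+1)N(2\tau)$ nodes are tested, where $N$ refers to the family of $k$-subsets with no penalty.

If $\Delta\le A\sigma^2$, then $2\tau\le\theta\gamma\sigma^2m$ for the nonrandom number $\theta=CA\delta^{1/3}$. By Theorem 3.1, this event contributes at most $(2m+1)\exp(CA^{1/3}\delta^{1/10}m)$ tests in expectation. Its complement contributes at most $2^{-m}2^{m+1}=2$. Multiply by the cost of a test and sum over $k$. $\square$

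Call a sequence of symmetric $m\times m$ matrices $G$ *nearly factorable* if, for every $\delta>0$, there are $D$ and $B=o(m)$ such that a decomposition as in (A4) exists for all large $m$.

**Corollary 5.2** *Let $\gamma$ and $A$ be fixed, and assume (A1)–(A3). If the correlation matrices are nearly factorable and the factors are available, then (FW$_\Delta$) can be solved exactly in expected time $O(2^{\xi m})$ for every $\xi>0$.*

**Proof.** The first constant in (5.1) does not depend on $D$. Choose $\delta$ so that the first term is at most $\xi m/2$. With $\delta$ and $D$ fixed, the second term is $o(m)$. $\square$

**Remark 5.3** If $S$ is block diagonal in the ordinary sense, with blocks of size at most $B$, then Theorem 2.3 is not needed. Take $h=\varepsilon$, use $e^TSe$ in place of $e^Tv_D$, and record $\|[e]\|^2/\varepsilon^2$ by one more indeterminate. The generating sum is then a product over blocks, and each factor can be summed directly. The second term in (5.1) becomes $CB\log(m/\delta)$.

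## 6 Classes of Designs

For symmetric matrices, we have

$$\psi(R)\le\|R\|_F^2,\qquad\psi(R)\le2r\log(1+\|R\|_*/r)\ \text{ if }\operatorname{rank}R\le r,\tag{6.1}$$

$$\psi(R+R')\le2\psi(R)+2\psi(R').\tag{6.2}$$

The bounds (6.1) follow from concavity of the logarithm and $1+x^2\le(1+|x|)^2$. For (6.2), use $(R+R')^2\preceq2R^2+2R'^2$ and the subadditivity of $\log\det(I+X)$ on positive semidefinite $X$.

### 6.1 Localized Correlations

Call a sequence of symmetric matrices $G$ *localized* if its entries are bounded, $\|G\|_F^2=O(m)$, and

$$\lim_{\eta\to0}\limsup_{m\to\infty}\frac1m\sum_{i,j}\min(G_{ij}^2,\eta^2)=0.\tag{6.3}$$

The square root of the average in (6.3) is 1-Lipschitz in the norm $m^{-1/2}\|\cdot\|_F$. The following correlation matrices are localized.

- Those with $\sum_{i,j}|G_{ij}|^\alpha=O(m)$ for some $0<\alpha<2$, since $\min(x^2,\eta^2)\le\eta^{2-\alpha}|x|^\alpha$. For comparison, every design with bounded condition number satisfies this bound at $\alpha=2$.
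- Those of a fixed stationary sequence or lattice field with square-summable autocorrelations.
- Those with bounded condition number whose inverse has boundedly many nonzero entries per row. Such a matrix is approximated in spectral norm, to any fixed accuracy, by a polynomial of bounded degree in its inverse. That polynomial also has boundedly many nonzero entries per row.

**Proposition 6.1** *A localized sequence is nearly factorable. For each fixed $\delta$, the factors can be computed in polynomial time.*

**Proof.** Let $R$ consist of the entries of absolute value at most $\eta$. Choose $\eta$ so that $\|R\|_F^2\le\delta m/4$ for large $m$.

There are $O(m/\eta^2)$ other entries. Call a row or column heavy if it contains more than $d$ of them. Let $R'$ consist of those among them that lie in a heavy row or column. Its rank is $O(m/(\eta^2d))$ and its nuclear norm is $O(m)$. By (6.1), $\psi(R')\le\delta m/4$ for a large constant $d$. Then $\psi(R+R')\le\delta m$ by (6.2).

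The matrix $S=G-R-R'$ has at most $d$ nonzero entries per row and column. It is the product of two $d$-blocked matrices of bounded norm. The first sends $x_j$ to the numbers $S_{ij}x_j$ with $S_{ij}\ne0$, and the second adds these numbers by rows. $\square$

### 6.2 Samples from Factor Models

**Proposition 6.2** *Let $\Sigma=\Sigma_0+\Lambda\Lambda^T$ be a correlation matrix. Suppose that $\Sigma_0$ is localized with spectrum in a fixed interval $[2\gamma,M]$, and that $\Lambda$ has $r=o(m)$ columns. Form $\Phi$ from $n$ independent $N(0,\Sigma)$ rows by normalizing the columns, where $n/m\to\infty$. For each fixed $\delta$, with probability tending to one, (A1) and (A4) hold with bounded $D$ and $B$. The factors can be computed in polynomial time without knowing $\Sigma_0$ or $\Lambda$.*

**Proof.** The sample second-moment matrix is $\Sigma^{1/2}(I+E)\Sigma^{1/2}$, where $\|E\|\to0$ in probability (Davidson and Szarek, 2001). Its diagonal entries are uniformly $1+o(1)$, and $\operatorname{tr}\Sigma=m$. So, with probability tending to one, (A1) holds, $\|G-\Sigma\|_*=o(m)$, and at most $r$ eigenvalues of $G$ exceed $2M$.

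Obtain $G'$ by lowering those eigenvalues to $2M$. Then $\psi(G-G')=o(m)$ by (6.1). The matrix $G'-\Sigma_0$ has spectral norm at most $3M$, and it differs from $G-\Sigma$ by a matrix of rank at most $2r$. Hence

$$\|G'-\Sigma_0\|_F^2\le18M^2r+3M\|G-\Sigma\|_*=o(m).$$

Thus $G'$ is localized. Apply Proposition 6.1 to $G'$ and use (6.2). $\square$

The case $\Sigma=I$ is the design of Ni and Huo's experiments. Equicorrelated covariates, with any fixed correlation in $[0,1)$, are also covered.

### 6.3 Factorial Experiments with Missing Runs

Let $\sqrt n\,\Phi$ be any $n\times m$ submatrix of the Sylvester–Hadamard matrix of order $n_0=O(m)$, and assume (A1). The rows are the observed runs of a two-level factorial experiment, and the columns are effects. Such a design need not be localized. If half of the runs are missing at random, typical correlations are of order $m^{-1/2}$.

The normalized Hadamard matrix factors as $U=(U_1\otimes I)(I\otimes U_2)$, where $U_1$ and $U_2$ are orthogonal of order at most $\sqrt{2n_0}$. Moreover,

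$$G=(n_0/n)\,P^TUQUP,$$

where $P$ selects the effects and the diagonal matrix $Q$ indicates the observed runs. Since $n\ge m$, the matrix $G$ is $(O(1),O(\sqrt m))$-factorable, with no remainder.

Take $\delta=(\log m)^{-9}$ in (5.1). Under (A2) and (A3) with $A=O(\log m)$, the expected time is

$$2^{O(m\log\log m/\sqrt{\log m})}.$$

The same bound holds, under the same assumptions, when each covariate is correlated with boundedly many others.

## 7 Discussion

### 7.1 Limits of Improvement

The randomized Satisfiability Hypothesis states that, for every $\xi>0$, no bounded-error algorithm decides satisfiability of CNF formulas of length $s$ in time $O(2^{s^{1-\xi}})$. It is consistent with the new satisfiability algorithms; see MIT Hardness Group (2026). In the next statement, algorithms run on an ordinary computer and receive $(G,b)$ to polynomial precision.

**Proposition 7.1** *Assume this hypothesis. There are constants $d$ and $A$ with the following property. Consider the designs with spectrum in $[3/4,5/4]$ and at most $d$ nonzero off-diagonal correlations per covariate. For no $\xi>0$ can (1.1), with $\lambda_0=A\sigma^2$, be solved in expected time $O(2^{m^{1-\xi}})$ for all these designs and all responses $y\sim N(\mu,\sigma^2I)$.*

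**Proof.** Dinur (2007) and Papadimitriou and Yannakakis (1991) give constants $d$ and $c>0$ and a polynomial-time reduction of the following kind. A formula of length $s$ is mapped to an integer $k$ and a graph of degree at most $d$ on $m\le s(\log s)^{O(1)}$ vertices. The independence number is at least $k$ if the formula is satisfiable, and at most $k-cm$ otherwise.

Put $a=1/(4d)$, and let $G$ be $I$ plus $a$ times the adjacency matrix. Give every $b_i$ the mean $\bar b=(1+a/2)\sqrt{\lambda_0}$.

First omit the noise, and let $x$ be the fit on a minimizer $\Omega$. Optimality gives $|x_i|\ge\sqrt{\lambda_0}$ on $\Omega$. The normal equations give $\|x\|_\infty\le4\bar b/3$, and then $x_i\ge2\bar b/3>0$. If $i$ had a neighbor in $\Omega$, they would give $x_i\le\bar b-a\sqrt{\lambda_0}<\sqrt{\lambda_0}$. So $\Omega$ is independent. The maximum of $b_\Omega^TG_\Omega^{-1}b_\Omega-\lambda_0|\Omega|$ is therefore $\lambda_0(a+a^2/4)$ times the independence number.

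Now restore the noise. The projections of the mean and the noise onto the columns of $\Phi$ have squared norms at most $2\lambda_0m$ and $2\sigma^2m$, the latter with probability tending to one. Thus the noise changes the maximum by at most $6\sqrt A\,\sigma^2m$. For large constant $A$, this is less than a third of the gap $acA\sigma^2m$. Running the supposed algorithm, with a cutoff from Markov's inequality, would contradict the hypothesis. $\square$

Removing the noise assumption from Corollary 5.2 would also have a strong consequence. For integers $a_i$ and $t$, and any $\zeta>0$, the minimum of

$$\|x-\mathbf 1\|^2+\zeta(a^Tx-t)^2+\|x\|_0$$equals $m$ exactly when some of the $a_i$ sum to $t$. Here $\|x\|_0$ counts nonzero entries. For small $\zeta$, the correlation matrix is arbitrarily close to $I$. A subexponential algorithm for all responses would thus solve Subset Sum in subexponential time. The best bound that we know for that problem is $O(2^{0.49m})$ (OpenAI, 2026).

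### 7.2 Earlier Work

Mixed-integer methods solve large instances in practice (Bertsimas et al., 2016), without a subexponential guarantee. Polynomial-time exact methods are known for Stieltjes matrices (Atamtürk and Gómez, 2018), for small blocks joined by a few dense columns (Del Pia et al., 2020), and for trees (Bhathena et al., 2024). Bhathena et al. (2026) treat graphs of small treewidth under further conditions, including a margin condition. Bienstock and Chen (2024) obtain approximations by dynamic programming. Our designs may have linear treewidth, or be dense, and the correlations may have any signs. Zhu et al. (2020) recover a sparse true model under a lower bound on its coefficients, which is a different task from minimizing the criterion for an arbitrary mean.

Our setting is a smoothed analysis in the sense of Spielman and Teng (2004). Beier and Vöcking (2006) use noise to turn approximate optimization into exact optimization, by isolating the optimum at inverse polynomial accuracy. Here that accuracy would require total width of order $m\log m$, for which Theorem 2.3 gives no saving. Theorem 3.1 allows linear width instead.

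Bounding a branch-and-bound tree by a count of nearly optimal solutions is an idea of Dey et al. (2023), who treat random linear integer programs. Separating a low-rank interaction by auxiliary linear terms is familiar from Ising models (Koehler et al., 2022). The ring in Section 4 is an algebraic form of that device.

## 8 Conclusion

When the correlation matrix has no small eigenvalues, Gaussian noise leaves few subsets near the optimum, whatever the mean. This yields an exponential saving from the original leaps-and-bounds test. With the new test, it yields subexponential expected time for (FW$_\Delta$) on nearly factorable designs with available factors, when $\Delta=O(\sigma^2)$.

The results are asymptotic, and we do not claim that the new test is practical. For Gaussian designs with $n$ a fixed multiple of $m$, and $n>m$, we obtain only an exponential saving. Whether they admit subexponential time remains open. By the proof of Theorem 5.1, it would suffice to compute bounds of accuracy $o(\sigma^2m)$ in subexponential time.

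## References

- Atamtürk, A. and A. Gómez (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Program.* 170, 141–176.
- Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4), 855–881.
- Bertsimas, D., A. King, and R. Mazumder (2016). Best subset selection via a modern optimization lens. *Ann. Statist.* 44(2), 813–852.
- Bhathena, A., S. Fattahi, A. Gómez, and S. Küçükyavuz (2024). A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178.
- Bhathena, A., S. Fattahi, A. Gómez, and S. Küçükyavuz (2026). Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.
- Bienstock, D. and T. Chen (2024). Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722.
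- Daniely, A., M. Schapira, and G. Shahaf (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. *Proc. 47th ACM Symposium on Theory of Computing*.
- Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* 1, 317–366.
- Del Pia, A., S. S. Dey, and R. Weismantel (2020). Subset selection in sparse matrices. *SIAM J. Optim.* 30(2), 1173–1190.
- Dey, S. S., Y. Dubey, and M. Molinaro (2023). Branch-and-bound solves random binary IPs in poly(n)-time. *Math. Program.* 200, 569–587.
- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54(3), Article 12.
- Furnival, G. and R. Wilson (1974). Regressions by leaps and bounds. *Technometrics* 16(4), 499–511.
- Gaspers, S. (2026). A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
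- Haussler, D. and P. M. Long (1995). A generalization of Sauer's lemma. *J. Combin. Theory Ser. A* 71(2), 219–240.
- Huo, X. and X. Ni (2007). When do stepwise algorithms meet subset selection criteria? *Ann. Statist.* 35(2), 870–887.
- Koehler, F., H. Lee, and A. Risteski (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Proc. 35th Conference on Learning Theory*.
- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.
- Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24(2), 227–234.
- Ni, X. and X. Huo (2006). Regressions by enhanced leaps-and-bounds via additional optimality tests (LBOT). Manuscript, Georgia Institute of Technology.
- OpenAI (2026). Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math.
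- Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Paris: Hermann.
- Papadimitriou, C. H. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43(3), 425–440.
- Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3), 385–463.
- Zhu, J., C. Wen, J. Zhu, H. Zhang, and X. Wang (2020). A polynomial algorithm for best-subset selection problem. *Proc. Natl. Acad. Sci. USA* 117(52), 33117–33123.
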